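# FAST STREAMING ALGORITHMS FOR HIGH-DIMENSIONAL CLUSTERING WITH DELETIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coresets reduce Euclidean $(k,z)$-clustering of a large dataset to the same problem on a few weighted points. For $n$ points on a $d$-dimensional grid of side $\Delta$, the fastest known streaming construction with near-optimal space takes $O(d\log k)+\log^2 k\cdot\mathrm{polyloglog}(n\Delta)$ amortized time per point. It does not support deletions.

We give a one-pass algorithm that supports both insertions and deletions in *worst-case* time $O(d\log\log N+\log N)$, where $N=nd\Delta$. This bound does not depend on $k$ or on the accuracy $\varepsilon$. The space is $dk\varepsilon^{-2-z-\gamma}\,\mathrm{polylog}(N)$ words for any constant $\gamma>0$. With buffering, the update time also stays within the insertion-only bound above in every dimension, provided $k\ge\varepsilon^{-1}\log N$. For insertion-only streams, we reduce the total runtime to input-sparsity time plus a lower-order term, with no asymptotic increase in space.

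## 1 INTRODUCTION

Large datasets shrink as well as grow, because records expire, are corrected, or are withdrawn. The *dynamic streaming model* describes this situation. An algorithm reads a sequence of insertions and deletions once, using far less memory than the data occupy, and then reports on the points that remain. For clustering, the usual report is a *coreset*, a small weighted set on which every candidate solution has almost the correct cost.

Without deletions, coresets can be maintained very efficiently. Wang et al. (2026) use $\tilde O(dk/\min(\varepsilon^4,\varepsilon^{2+z}))$ words. Within this space, Cohen-Addad et al. (2025) achieve amortized update time $d\log k\cdot\mathrm{polyloglog}(n\Delta)$. The main theorem of Anonymous (2026) lowers this to

$$O(d\log k)+\log^2k\cdot\mathrm{polyloglog}(n\Delta)+dk/n^{\Omega(1)}.\tag{1}$$

These algorithms discard points that look unimportant on arrival. Deletions can later make any discarded point essential.

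Algorithms for dynamic streams therefore sketch the data at all distance scales (Frahling & Sohler, 2005; Braverman et al., 2017; Hu et al., 2018; Guo et al., 2026). Merely reading $d$ coordinates once per scale costs $d\log\Delta$. The fully dynamic coreset of Dupré la Tour et al. (2024) has $\tilde O(d)$ update time, but it stores the whole dataset. This raises the following question.

*Can a small-space clustering algorithm process deletions as quickly as the best known algorithms process insertions?*

### 1.1 Our Contributions

For a weighted set $X$, let $\mathrm{cost}(X,C)=\sum_{x\in X}w(x)\,\mathrm{dist}(x,C)^z$, where input points have weight one. A weighted set $Z\subset\mathbb R^d$ is a *$(1+\varepsilon)$-coreset* of $X$ if $\mathrm{cost}(Z,C)\in(1\pm\varepsilon)\,\mathrm{cost}(X,C)$ for every set $C\subset\mathbb R^d$ of at most $k$ centers.

Input points lie in $\{0,\dots,\Delta\}^d$. We assume $k,1/\varepsilon\le n$, write $N=nd\Delta$, and use a word RAM with $\Theta(\log N)$-bit words. The stream is fixed in advance.

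**Dynamic streams.** As in Hu et al. (2018), the stream describes a set of distinct points. We assume that this set has size at most $n$ at all times.

**Theorem 1.1** (Proved in Appendix D). *Fix constants $z\ge1$ and $\gamma\in(0,1]$, and let $\lambda=\log(k\varepsilon^{-1}\log N)$. There is a one-pass algorithm that uses $\frac{dk}{\varepsilon^{2+z+\gamma}}\,\mathrm{polylog}(N)$ words and, after a data-independent initialization, processes each insertion or deletion in worst-case time*

$$O\big(\min\{\,d\log\log N+\log N,\;\; d\lambda+\lambda^2\log\lambda\,\}\big).$$

*Queried at any fixed time, it returns with probability $0.99$ a $(1+\varepsilon)$-coreset of the current set with $\frac{k}{\varepsilon^{2+z+\gamma}}\,\mathrm{polylog}(N)$ points. The query time is within a $\mathrm{polylog}(N)$ factor of the space bound.*

For $d\ge\log N$, the update time is $O(d\log\log N)$, within a doubly logarithmic factor of the time to read the point. When $k=N^{\Omega(1)}$, the factor multiplying $d$ is thus exponentially smaller than in (1). When $k\ge\varepsilon^{-1}\log N$, the second bound is $O(d\log k+\log^2k\log\log k)$, which is within (1) for every $d$. Neither bound is amortized, and neither requires $n$ to be much larger than $d$ and $k$.

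| Algorithm | Deletions | Space | Update time |
|---|---|---|---|
| Braverman et al. (2017), $z=1$ | yes | $k\varepsilon^{-2}\,\mathrm{poly}(d)$ | $\mathrm{poly}(d,k,1/\varepsilon,\log N)$ |
| Hu et al. (2018), $z=2$ | yes | $k\,\mathrm{poly}(d/\varepsilon)$ | not optimized |
| Guo et al. (2026), $z\in\{1,2\}$ | yes | $dk\,\mathrm{poly}(1/\varepsilon)$ | not optimized |
| Dupré la Tour et al. (2024) | yes | $nd$ | $\tilde O(d)$ |
| Anonymous (2026) | no | $dk\varepsilon^{-\max(4,2+z)}$ | (1), amortized |
| Theorem 1.1 | yes | $dk\varepsilon^{-2-z-\gamma}$ | $O(d\log\log N+\log N)$, worst case |
| Theorem 1.2 | no | as in Anonymous (2026) | $O(\mathrm{nnz}(x)+1)$, amortized, for large $n$ |

Figure 1: Summaries for $(k,z)$-clustering, with polylogarithmic factors omitted from the space. Guo et al. maintain a cost oracle instead of a coreset, and they also tolerate adaptive streams.

Supporting deletions has a cost. The space in Theorem 1.1 carries a factor $\varepsilon^{-\gamma}$ and a large power of $\log N$ that we have not optimized. For very small $k$ the time can exceed (1), for example by a factor $\log\log N$ when $k$ and $\varepsilon$ are constant. The output consists of approximations to input points, as in Wang et al. (2026).

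**Insertion-only streams.** Without deletions, we improve (1) at no cost in space. Suppose each point is given by its nonzero coordinates, and let $\mathrm{nnz}(X)$ be their total number.

**Theorem 1.2** (Proved in Appendix E). *For every constant $z\ge1$, a $(1+\varepsilon)$-coreset of an insertion-only stream $X$ can be computed with constant success probability in one pass, using $\tilde O(dk/\min(\varepsilon^4,\varepsilon^{2+z}))$ words and expected total time*

$$O(\mathrm{nnz}(X)+n)+\sqrt n\cdot\mathrm{poly}(d,k,1/\varepsilon,\log N).$$

The leading term is the size of the input. Anonymous (2026) proves bounds of this form for subspace embeddings and projection-cost preservation, but has leading term $nd\log k$ for clustering. Theorem 1.2 calls that clustering algorithm as a black box. Theorem 1.1 does not use it.

## 2 FRAMEWORK FOR FAST CORESETS ON DYNAMIC STREAMS

A point in a small, crowded cell of a randomly shifted grid can be sampled at a low rate. This principle underlies the algorithms of Frahling & Sohler (2005) and Hu et al. (2018). The useful cell size depends on the final optimal cost, so every update must reach every scale. Like Anonymous (2026), we space the scales widely. Our ratio $b$ between consecutive scales enters the space bound, however, so it must stay small. This leaves about $\log N/\log b$ scales.

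Our main step is to send each scale only $O(\log b)$ bits of each coordinate. Once packed into words, the contributions to *all* scales occupy $O(d+\log N)$ words. The missing high-order bits are recovered at query time, from coarse scales to fine ones, by decoding each point against an already decoded point of its parent cell. Decoding residues against a nearby reference is an idea from source coding (Wyner & Ziv, 1976; Davies et al., 2021). Offsets from coarser representatives are also used by Indyk & Wagner (2017) and Wang et al. (2026). In our setting the reference is unknown when the update arrives, and it may not have been inserted yet.

> (1) Compute a short linear sketch and a low-dimensional projection of the point. The projection determines its cell at every scale.
>
> (2) At each scale, add the short sketch and a few digits of every coordinate to a sparse-recovery table.
>
> (3) At query time, choose sampling rates from an independent pilot sample, and reconstruct the sampled points from coarse scales to fine scales.

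Figure 2: Outline of the dynamic algorithm.

## 3 $(k,z)$-CLUSTERING

### 3.1 Fast Updates with Deletions

Two points at distance $r$ differ by about $r/\sqrt d$ or less in most coordinates, but they may differ by $r$ in a few. Short residues cannot determine those few coordinates. A random rotation would even out the differences, but the fast transform of Ailon & Chazelle (2009) costs $d\log d$. We instead permute the coordinates and apply a subsampled Hadamard transform to blocks of polylogarithmic length. This takes time $O(d\log\log N)$. The result is short enough to store in full at every scale, and it lets us recover the few large differences (Lemmas C.1 and D.1).

We can afford only a constant number of table operations per scale, so some sampled points cannot be separated from others in their cell. We decode centroids to keep the chain of references intact. An unseparated point is then replaced by a centroid from its cell, which changes the cost very little (Lemma D.3).

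### 3.2 Input-Sparsity Time without Deletions

Under insertions alone the optimal cost never decreases, so one scale at a time suffices. We track crowded cells with $2k$ counters and subsample the points that land in them. If too many points miss these cells, the optimum must be large, and we double the scale. This filter fits the two-stage framework of Cohen-Addad et al. (2025) and Anonymous (2026). It needs no projection and no approximate clustering.

## A PRELIMINARIES

Let $L=\lceil\log_2N\rceil$. Constants may depend on $z$ and $\gamma$, and we assume that $N$ exceeds a large constant. *With high probability* means with failure probability at most $N^{-c}$ for any desired constant $c$, so union bounds over $\mathrm{poly}(N)$ such events are free. It suffices to construct $(1+O(\varepsilon))$-coresets and rescale $\varepsilon$.

We write $X$ for the dataset at query time, $\mathrm{OPT}$ for its optimal cost, $\overline Y$ for the centroid of $Y$, and $\|\cdot\|$ for the Euclidean norm. Fix a prime $\pi=N^{\Theta(1)}$ with a sufficiently large exponent. The *fingerprint* of an integer vector is its inner product modulo $\pi$ with a fixed uniformly random vector. With high probability the points of $X$ have distinct fingerprints, and we condition on this. Hash functions of points are applied to their fingerprints.

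**Theorem A.1** (Narayanan & Nelson, 2019). *For $\eta\in(0,1)$ and $X\subset\mathbb R^d$ with $|X|\le N$, there is a map $\phi:\mathbb R^d\to\mathbb R^{O(L/\eta^2)}$ such that $\|x-c\|\le\|\phi(x)-\phi(c)\|\le(1+\eta)\|x-c\|$ for all $x\in X$ and $c\in\mathbb R^d$.*

**Fact A.2.** *Let $Z$ be a sum of $2L$-wise independent indicators, with mean $\mu$. With high probability, $|Z-\mu|\le\frac12\max(\mu,L^2)$. If $\mu\le1$, then $\Pr[Z\ge L]\le1/L!$.*

The first claim is the case $t=2L$ of the bound $\Pr[|Z-\mu|\ge a]\le8((t\mu+t^2)/a^2)^{t/2}$, valid under $t$-wise independence for even $t\ge4$ (Bellare & Rompel, 1994). The second is a union bound over sets of $L$ indicators.

**Fact A.3** (See Thorup, 2002). *A $t\times t$ matrix of equal-width bit fields, with each row packed into $O(1)$ words, can be transposed in time $O(t\log 2t)$.*

Hence, given $D$ integers of $O(L)$ bits, each with $t$ digits in a power-of-two base, we can form the packed vector of their $j$-th digits for all $j$ in total time $O((D+t)\log2t)$. Packed vectors can be added and subtracted fieldwise, modulo the base, in constant time per word.

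We use the following form of the tables of Goodrich & Mitzenmacher (2011), with the singleton test of Ganguly (2005).

**Lemma A.4.** *Let a record consist of an integer key of $O(1)$ words and a value in an abelian group whose elements take $s\ge1$ words and can be added or subtracted in time $O(s)$. A multiset of $\mathrm{poly}(N)$ records has a linear sketch with $O(Ms)$ words and worst-case update time $O(s)$. In time $O(Ms)$, its decoder either fails or correctly lists every key with its multiplicity and the sum of its values. On a fixed multiset with at most $M$ distinct keys, it fails with probability $O(1/M)$.*

*Proof.* Hash each key to one slot in each of three arrays of length $100M$. We use the functions of Pagh & Pagh (2008). They take $O(M)$ words and constant time, and they are fully random on any fixed $M$ keys except with probability $O(1/M)$.

A slot stores its number of records $\nu$, the sum $\Sigma_1$ of their keys, the sum $\Sigma_2$ of the squared keys, and the sum of the values. By Cauchy–Schwarz, a nonempty slot holds a single distinct key exactly when $\nu\Sigma_2=\Sigma_1^2$. The decoder repeatedly reports such a key and subtracts its records from all three arrays. It gets stuck only if some $t\ge2$ keys occupy at most $t/2$ slots in every array. The probability of this is at most

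$$\sum_{t=2}^M\binom Mt\left[\binom{100M}{\lfloor t/2\rfloor}\Big(\frac t{200M}\Big)^t\right]^3\le\sum_{t=2}^M\Big(\frac t{100M}\Big)^{t/2}=O(1/M).\qquad\square$$

## B $(k,z)$-CLUSTERING I: SAMPLING FROM CROWDED CELLS

Both algorithms rely on the next lemma. The split into near and far contributions and the chaining argument follow Cohen-Addad et al. (2021; 2022). We give a proof because our samples are only partly independent. Set

$$P=\lceil L^5(L/\varepsilon)^{2+z}\rceil .$$

**Lemma B.1.** *Let a multiset $X$ of at most $N$ points be partitioned into $Y_0,\dots,Y_I$, where $I=O(L)$. Let $p_0=1$ and $p_1,\dots,p_I\in(0,1]$. Suppose that each $Y_i$ with $i\ge1$ is covered by a family $\mathcal Q_i$ of disjoint subsets $Q\subseteq X$ satisfying*

$$p_i|Q|\ge P/2,\qquad \mathrm{diam}(Q)^z\le 2p_i\,\mathrm{OPT}/(kP).\tag{2}$$

*Let $S$ contain each $x\in Y_i$ with probability $p_i$ and weight $1/p_i$. Suppose $X$ can be split into groups whose intersections with $S$ are mutually independent and always have size at most $2L^2$. Then $S$ is a $(1+O(\varepsilon))$-coreset with high probability.*

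*Proof.* Let $\delta=\varepsilon/L$. For $x\in Y_i$, write $p_x=p_i$ and $\xi_x=\mathbf 1[x\in S]/p_x-1$. We must bound $\sum_x\xi_x\,\mathrm{dist}(x,C)^z$ for all $C$. Since $\xi_x=0$ on $Y_0$, all sums range over $X\setminus Y_0$. We ignore empty classes, so (2) gives $p_i\ge1/N$.

Consider a fixed vector $a$ with $|a_x|\le\beta p_x$ and $\sum|a_x|\le\mu$. Each group contributes at most $2L^2\beta$ in absolute value to $\sum_{x\in S}a_x/p_x$. The second moments of these contributions therefore sum to at most $2L^2\beta\mu$. By Bernstein's inequality,

$$\Pr\Big[\Big|\sum\xi_xa_x\Big|>\tau\Big]\le2\exp\Big(-\frac{\tau^2}{8L^2\beta\mu}\Big)\qquad\text{for }\tau\le\mu.\tag{3}$$

Apply this to the indicator of $Q\cap Y_i$, with $\beta=1/p_i$, $\mu=|Q|$ and $\tau=\delta|Q|$. Using also $|\xi_x|\le\xi_x+2$, with high probability every $Q\in\mathcal Q_i$ satisfies

$$\Big|\sum_{x\in Q\cap Y_i}\xi_x\Big|\le\delta|Q|,\qquad\sum_{x\in Q\cap Y_i}|\xi_x|\le3|Q|.\tag{4}$$

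Let $R_i=\delta^{-1}(2p_i\mathrm{OPT}/(kP))^{1/z}$. Given $C$ and $x\in Y_i$, define

$$f(x)=\min(\mathrm{dist}(x,C),R_i)^z,\qquad\psi(x)=\mathrm{dist}(x,C)^z-f(x).$$

**Far contributions.** Suppose $\psi$ is nonzero somewhere on $Q\cap Y_i$, where $Q\in\mathcal Q_i$. Then $r=\max_{x\in Q}\mathrm{dist}(x,C)$ exceeds $R_i$. Since $\mathrm{diam}(Q)\le\delta R_i$, every point of $Q$ has distance in $[(1-\delta)r,r]$ from $C$. Thus on $Q\cap Y_i$ the function $\psi$ is at most $r^z$ and varies by at most $z\delta r^z$. By (4),

$$\Big|\sum_{x\in Q\cap Y_i}\xi_x\psi(x)\Big|\le(1+3z)\delta|Q|r^z=O(\delta)\,\mathrm{cost}(Q,C).$$

The sets in $\mathcal Q_i$ are disjoint, so the sum over all $Q$ and $i$ is $O(\varepsilon)\,\mathrm{cost}(X,C)$.

**Near contributions.** If $\mathrm{OPT}=0$, then $f=0$ and we are done. Otherwise let $R=\max_iR_i$ and $\omega=\min\{\min_iR_i,(\mathrm{OPT}/N)^{1/z}\}$. Note that $R/\omega\le\mathrm{poly}(N)$.

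For $s=1,\dots,s^*=\lceil\log_2(1/\delta)\rceil$, apply Theorem A.1 with $\eta=2^{-s}$. Take an $\eta\omega$-net of the union of the balls of radius $2R$ around $\phi(X)$. It has $\exp(O(L^2/\eta^2))$ points. Given $C$, discard the centers at distance more than $R$ from $X$, which does not change $f$. Round the images of the other centers to the net, obtaining $C_s$.

Put $f_0=0$ and $f_s(x)=\min(\mathrm{dist}(\phi(x),C_s),R_i)^z$ for $x\in Y_i$, where the distance to the empty set is infinite. Then $|f_s^{1/z}-f^{1/z}|\le\eta(f^{1/z}+\omega)$. Hence, for a constant $c_0\ge1$,

$$|f_s-f|\le c_0\eta(f+\omega^z),\qquad|f_s-f_{s-1}|\le c_0\eta(f+\omega^z).$$

As $C$ varies, there are $\exp(O(kL^2/\eta^2))$ distinct increments $a=f_s-f_{s-1}$. For each one, let $V_a\ge\mathrm{OPT}$ be the infimum of $\mathrm{cost}(X,C)$ over the sets $C$ that produce it. Then (3) applies with

$$\beta=\frac{4c_0\eta\,\mathrm{OPT}}{kP\delta^z},\qquad\mu=2c_0\eta V_a,\qquad\tau=\delta V_a .$$

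The failure probability is at most $2\exp(-kL^3/(64c_0^2\eta^2))$. We take a union bound over all increments and sum over $s$. With high probability, $|\sum\xi_xf_{s^*}(x)|\le s^*\delta\,\mathrm{cost}(X,C)=O(\varepsilon)\,\mathrm{cost}(X,C)$ for all $C$.

Finally, let $E=|\sum\xi_xf(x)|$. The first bound in (4) gives $\sum(\xi_x+2)=O(N)$, so

$$\Big|\sum\xi_x(f-f_{s^*})(x)\Big|\le c_0\delta\sum(\xi_x+2)(f(x)+\omega^z)=O(\delta)\,(E+\mathrm{cost}(X,C)).$$

Combining the last two bounds and rearranging gives $E=O(\varepsilon)\,\mathrm{cost}(X,C)$. $\square$

## C $(k,z)$-CLUSTERING II: CELLS AND SAMPLING RATES

This section defines the sample that the dynamic algorithm will reconstruct. Define the constants

$$\alpha=\lceil4z\rceil+1,\qquad u=\alpha+3+\lceil z(\alpha+1)/\gamma\rceil .$$

Let $\ell$ be the least power of two that is at least $L^{10}$. Let $b$ be the least power of two that is at least $\ell\varepsilon^{-\gamma/(\alpha+1)}$. Put $K=kPb^\alpha$ and $M=102ubK$. Then

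$$b^{\alpha+3-u}\le\varepsilon^z,\qquad M=k\varepsilon^{-2-z-\gamma}\,\mathrm{polylog}(N).\tag{5}$$

### C.1 A Fast Projection with Coordinate Recovery

**Lemma C.1.** *There are random integer matrices $A$, with $O(d/L^2)$ rows, and $\Pi$, with $D\le\min(d,\ell)$ rows. They have entries of size $\mathrm{poly}(L)$, take $O(d)$ words to store, and can be applied in time $O(d\log L)$. With high probability the following hold.*

*(a) For all $x,x'\in X$, we have $\|x-x'\|\le\|\Pi(x-x')\|\le b\|x-x'\|$.*

*(b) Let $Y,Y'\subseteq X$ be any nonempty sets of size at most $2L^2$ with $\mathrm{diam}(Y\cup Y')\le r$. Let $v$ be any vector with $\|v-(\overline Y-\overline{Y'})\|_\infty\le\rho$. From $Av$ one can compute $\hat v$ with*

$$\|\hat v-v\|_\infty\le4\ell\big(2r\sqrt{\ell/d}+\rho\big).$$

*This takes time $d\cdot\mathrm{poly}(L)$ if the entries of $Av$ are rationals of $O(L)$ bits.*

*Proof.* If $d<\ell$, take $\Pi$ to be the identity, $A$ to be empty, and $\hat v=0$.

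Otherwise, pad with zeros to a multiple of $\ell$, permute the coordinates at random, and cut them into blocks of length $\ell$. Form $B$ by giving the columns of the $\ell\times\ell$ Walsh–Hadamard matrix random signs and then drawing $m=L^8$ rows independently and uniformly. The matrix $A$ applies $B$ to every block. The matrix $\Pi$ is $A$ followed by a random sign matrix with $D=L^2$ rows. The Hadamard transforms cost $O(d\log\ell)$, and the sign matrix costs $O(Ddm/\ell)=O(d)$.

For (a), fix a unit vector $w\in\mathbb R^\ell$. By Hoeffding's inequality, with high probability all entries of its signed transform have magnitude at most $L$. Their mean square is one, so a second application gives $\|Bw\|^2\in[m/2,2m]$ with high probability. The sign matrix multiplies a fixed squared norm by a factor in $[D/2,2D]$, except with probability $e^{-\Omega(D)}$ (Achlioptas, 2003). A union bound over pairs and blocks proves (a), since $1\le mD/4$ and $4mD\le b^2$.

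For (b), we use two events that do not depend on $Y$, $Y'$ or $v$. Both hold with high probability.

First, the inner product of two distinct columns of $B$ is a sum of $m$ independent signs. Thus all these inner products have magnitude at most $m/(16L^3)$.

Second, for $x,x'\in X$, at most $d/\ell$ coordinates of $x-x'$ exceed $\sqrt{\ell/d}\,\|x-x'\|$ in magnitude. A given block receives $L$ of them with probability at most $\binom\ell L\ell^{-L}\le1/L!$. Thus no block receives $L$ of them, for any pair.

Now fix $x_0\in Y$, and write $\overline Y-\overline{Y'}$ as a difference of two averages of vectors $x-x_0$. In each block, outside a set $J$ of at most $4L^3$ coordinates, we have $|v_t|\le\tau:=2r\sqrt{\ell/d}+\rho$.

We finish with the standard incoherence argument (Donoho & Elad, 2003), working within one block. Use linear programming to minimize $\|\hat v\|_1$ subject to $B\hat v=Bv$, and let $e=\hat v-v$. Taking the inner product of $Be=0$ with column $t$ gives $|e_t|\le\|e\|_1/(16L^3)$. Hence $\|e_J\|_1\le\|e\|_1/4$. Since $\|v+e\|_1\le\|v\|_1$,

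$$\tfrac12\|e\|_1\le\|e_{J^c}\|_1-\|e_J\|_1\le2\|v_{J^c}\|_1\le2\ell\tau.\qquad\square$$

### C.2 The Hierarchy of Cells

Let $j_0$ be the least integer with $b^{j_0}\ge b^u\sqrt d$, and define

$$r_j=b^{j+1},\qquad\rho_j=b^{\max(0,\,j-j_0)} .$$

Choose $G=O(L/\log b)$ so that $\rho_G>\Delta$ and $\|\Pi x\|_\infty\le b^{G-1}$ for every possible input $x$. Draw $\sigma$ uniformly from $\{0,\dots,b^{G-1}-1\}^D$, and set $y(x)=\Pi x+b^{G-1}\mathbf 1+\sigma$.

For $0\le j\le G$, a *level-$j$ cell* is a maximal nonempty subset of $X$ on which $\lfloor y(x)/b^j\rfloor$ is constant. These partitions are nested, and level $G$ has a single cell. By Lemma C.1(a), level-$0$ cells are singletons and level-$j$ cells have diameter at most $r_j$.

**Lemma C.2.** *With probability $1-O(1/L)$, for every $j<G$ there are at most $kb$ level-$j$ cells that together contain all but at most $2^z\mathrm{OPT}/b^{(j-2)z}$ points.*

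*Proof.* Moving each optimal center to its nearest data point gives $C^*\subseteq X$ of cost at most $2^z\mathrm{OPT}$. All but the stated number of points lie within distance $b^{j-2}$ of some $c\in C^*$. By Lemma C.1(a), their images lie in cubes of side $2b^{j-1}$ around the points $y(c)$.

The grid cuts each coordinate of such a cube at most once, independently and with probability at most $2/b$. The cube therefore meets at most $(1+2/b)^D\le e^2$ grid cells in expectation. Markov's inequality and a union bound over $j$ give failure probability $O(G/b)$. $\square$

### C.3 Choosing the Rates

We sample with a hash function in the style of Dietzfelbinger & Meyer auf der Heide (1990). Let $W$ be the least power of two that is at least $32K$. Let $x\mapsto(g(x),h_0(x))\in[W]\times\{0,1\}^L$ be $2L$-wise independent and uniform. Let $T$ be a table of $W$ independent uniform $L$-bit strings. Put $h(x)=h_0(x)\oplus T[g(x)]$ and

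$$S_i=\{x\in X:\text{the first $i$ bits of $h(x)$ are zero}\},\qquad0\le i\le L .$$

An independent copy of $h$ defines the *pilot* samples $S_i'$.

We implement $(g,h_0)$ by a random polynomial of degree below $2L$ over $\mathbb F_\pi$, reduced modulo $W2^L$. The reduction is uniform unless the value is one of the top $\pi\bmod W2^L$ field elements. In the analysis we replace such outputs by fresh uniform ones. With high probability this changes nothing on $X$.

With sums over the level-$j$ cells $Q$, define

$$\Phi_{i,j}=\sum_Q\min(2^{-i}|Q|,P),\qquad\Psi_{i,j}=\sum_Q\min(|Q\cap S_i|,P),$$

and define $\Psi'_{i,j}$ in the same way from $S'_i$. All three quantities are nonincreasing in both $i$ and $j$. Let $j(i)$ be the least $j$ with $\Psi'_{i,j}\le K$. It exists because $\Psi'_{i,G}\le P$, and it is nonincreasing in $i$.

A level-$j(i)$ cell is *$i$-heavy* if it contains at least $2P$ points of $S'_i$. We place $x$ in $Y_i$ for the least $i$ such that its level-$j(i)$ cell is not $i$-heavy. Each $Y_i$ is thus a union of level-$j(i)$ cells. For any cell $Q$, let $Q^*$ be the last nonempty set in the chain $Q\cap S_0\supseteq\dots\supseteq Q\cap S_L$.

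**Lemma C.3.** *With probability $1-O(1/L)$, the sets $Y_0,\dots,Y_L$ partition $X$ and the following hold for all $i$.*

*(a) $\Psi_{i,j}\le17K$ for all $j\ge j(i)$.*

*(b) If $j(i)\ge1$, then $r_{j(i)}^z\le2^{-i}\mathrm{OPT}/(kP)$.*

*(c) Every $i$-heavy cell has $2^{-i}|Q|\ge P$. Every other level-$j(i)$ cell has $2^{-i}|Q|<4P$ and $|Q\cap S_i|\le6P$.*

*(d) $2^{-i}|Y_i|\le32K$ and $|Y_i\cap S_i|\le102K$.*

*(e) $|Q^*|\le2L^2$ for every cell $Q$.*

*Proof.* Condition on the events of Lemmas C.1 and C.2. Let $U_{i,j}$ be the union of the level-$j$ cells with $2^{-i}|Q|<P$. By Fact A.2, with high probability

$$\big||U\cap S_i|-2^{-i}|U|\big|\le\tfrac12\max(2^{-i}|U|,L^2)\tag{6}$$

whenever $U$ is a cell or a set $U_{i,j}$, and the same holds for $S'_i$. Since $P\ge L^2$, this proves (c). It also shows that no cell is $L$-heavy, so the sets $Y_i$ partition $X$.

A cell outside $U_{i,j}$ contributes $P$ to $\Phi_{i,j}$, and between $P/2$ and $P$ to $\Psi_{i,j}$. A cell inside $U_{i,j}$ contains fewer than $2P$ samples. These cells therefore contribute between $\frac12|U_{i,j}\cap S_i|$ and $|U_{i,j}\cap S_i|$ to $\Psi_{i,j}$ in total. Applying (6) to $U_{i,j}$, and arguing likewise for the pilot, we obtain

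$$\Phi_{i,j}/4-P\ \le\ \Psi_{i,j},\,\Psi'_{i,j}\ \le\ 2\Phi_{i,j}+P .$$

Hence $\Phi_{i,j(i)}\le8K$, and (a) follows. By (c), we have $2^{-i}|Y_i|\le4\Phi_{i,j(i)}$ and $|Y_i\cap S_i|\le6\Psi_{i,j(i)}$. This gives (d).

For (b), let $j=j(i)\ge1$. Since $\Psi'_{i,j-1}>K$, Lemma C.2 gives

$$(K-P)/2<\Phi_{i,j-1}\le kbP+2^{z-i}\,\mathrm{OPT}/b^{(j-3)z}.$$

The last term must be at least $K/4$. Therefore $r_j^z\le2^{z+2}b^{4z}2^{-i}\mathrm{OPT}/K\le2^{-i}\mathrm{OPT}/(kP)$.

For (e), let $i$ be the last index with $Q\cap S_i\ne\emptyset$. If $i=L$, then $2^{-i}|Q|\le1$. Otherwise $Q\cap S_{i+1}=\emptyset$, and (6) gives $2^{-i}|Q|\le L^2$. In both cases (6) gives $|Q\cap S_i|\le2L^2$. $\square$

**Lemma C.4.** *Let $S=\bigcup_i(Y_i\cap S_i)$, with weight $2^i$ on $Y_i\cap S_i$. With probability $1-O(1/L)$, the set $S$ is a $(1+O(\varepsilon))$-coreset of size at most $Kb$.*

*Proof.* The size bound follows from Lemma C.3(d).

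The parts of Lemma C.3 that do not involve the samples $S_i$ were derived from events on $\Pi$, $\sigma$ and the pilot alone. Fix these three so that those events hold. This fixes the sets $Y_i$ and leaves $h$ unconditioned. For $i\ge1$, let $p_i=2^{-i}$ and let $\mathcal Q_i$ consist of the $(i-1)$-heavy cells. These cells cover $Y_i$. They satisfy (2) by Lemma C.3(b,c) and because level-$0$ cells are singletons.

Fix $i$, a value of $g$, and an $i$-bit prefix of $h_0$. The expected number of matching points of $Y_i$ is $2^{-i}|Y_i|/W\le1$. By Fact A.2, with high probability all these $\mathrm{poly}(N)$ counts are below $L$. Fix such a pair $(g,h_0)$.

Whatever $T$ is, each fiber of $g$ now contains at most $L(L+1)\le2L^2$ points of $S$. Over the choice of $T$, the fibers are sampled independently, and each $x\in Y_i$ is sampled with probability exactly $2^{-i}$. Lemma B.1 applies. $\square$

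## D $(k,z)$-CLUSTERING III: A SKETCH WITH FAST UPDATES

### D.1 Decoding from a Few Digits

Let $q=b^{u+6}$. The *level-$j$ encoding* of $x$ is the pair $(\lfloor x/\rho_j\rfloor\bmod q,\ Ax)$, where the floor and the residue are taken coordinatewise. The *rounded centroid* of a nonempty set $Y$ is

$$\mathrm{cen}_j(Y)=\frac{\rho_j}{|Y|}\sum_{x\in Y}\lfloor x/\rho_j\rfloor .$$

The rounding is exact if $\rho_j=1$, and otherwise $\rho_j\sqrt d\le b^{j-u}$. Thus

$$\|\mathrm{cen}_j(Y)-\overline Y\|_\infty\le\rho_j,\qquad\|\mathrm{cen}_j(Y)-\overline Y\|\le b^{-u}r_j,\qquad\mathrm{cen}_G(Y)=0.\tag{7}$$

**Lemma D.1.** *Assume the event of Lemma C.1. Let $Y,Y'$ be nonempty subsets of one level-$(j+1)$ cell, each of size at most $2L^2$. Given $\mathrm{cen}_{j+1}(Y')$, the size $|Y|$, and the sum of the level-$j$ encodings of $Y$, one can compute $\mathrm{cen}_j(Y)$ exactly in time $d\cdot\mathrm{poly}(L)$.*

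*Proof.* Let $c=\mathrm{cen}_{j+1}(Y')$ and $v=\overline Y-c$. The given data determine $Av$. Apply Lemma C.1(b) with $r=r_{j+1}$ and $\rho=\rho_{j+1}\le b\rho_j$. The minimality of $j_0$ gives $r_{j+1}/\sqrt d\le b^{u+3}\rho_j$, so

$$\|\hat v-v\|_\infty\le12\ell^{3/2}b^{u+3}\rho_j\le b^{u+5}\rho_j .$$

In every coordinate, $|Y|(c+\hat v)/\rho_j$ is therefore within $2L^2(b^{u+5}+1)<q/2$ of the integer vector $\sum_{x\in Y}\lfloor x/\rho_j\rfloor$. We know this vector modulo $q$, so it is determined. $\square$

Since this computation is exact, errors do not accumulate from level to level.

### D.2 The Algorithm

Each level-$j$ cell has a *name*, which is a hash of $\lfloor y(x)/b^j\rfloor$. We require only that two cells of the same level get the same name with probability at most $M^{-4}$. Section D.3 specifies these hash functions. We also draw independent universal hash functions $\chi_1,\dots,\chi_u$ from points to $[6Pb]$, which we call colorings.

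For each level $j$ and each $s\in[u]$, a point $x$ has one record:

- Its **key** consists of the names of its cells at levels $j$ and $j+1$, the index $s$, and the color $\chi_s(x)$. At level $G$ the second name is omitted.
- Its **value** consists of the name of its level-$0$ cell and its level-$j$ encoding.

For each $(i,j)$, we sketch the level-$j$ records of $S_i\setminus S_{i+1}$ in a table from Lemma A.4, where $S_{L+1}=\emptyset$. We do the same for the pilot. All tables share their hash functions. By adding tables, we obtain a sketch $\mathcal H_{i,j}$ of the level-$j$ records of $S_i$, and a sketch $\mathcal H'_{i,j}$ of those of $S'_i$. We call $(i,j)$ *active* if $j\ge j(i)$.

**Algorithm 1** Insertion or deletion of $x$

1. Compute $Ax$, $y(x)$, the colors, and the records of $x$ at all levels.
2. Let $i$ be the number of leading zeros of $h(x)$. For each $j$, add or subtract the level-$j$ records in the stored table $(i,j)$.
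3. Repeat step 2 for the pilot.

**Algorithm 2** Reporting a coreset

1. For each $i$, decode $\mathcal H'_{i,j}$ for $j=G,G-1,\dots,0$. Stop if decoding fails or if the counts, grouped by cell name, give $\Psi'_{i,j}>K$. Take the last accepted level as $j(i)$, and list the $i$-heavy cells.
2. Decode $\mathcal H_{i,j}$ for every active pair.
3. From level $G$ downward, compute $\mathrm{rep}(Q)=\mathrm{cen}_j(Q^*)$ for each level-$j$ cell $Q$ found in step 2.
4. For each $i$ and each level-$j(i)$ cell $Q\subseteq Y_i$, output $|Q\cap S_i|$ points of weight $2^i$, as follows. Call $x\in Q\cap S_i$ *isolated* if some coloring gives it a color that is unique in $Q\cap S_i$. Output $\tilde x=\mathrm{cen}_{j(i)}(\{x\})$ for each isolated point, and $\tilde x=\mathrm{rep}(Q)$ for each other point.

**Lemma D.2.** *With probability $1-O(1/L)$, Algorithm 2 finds the correct levels $j(i)$ and can be carried out from the tables in time $dM\cdot\mathrm{poly}(L)$.*

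*Proof.* Assume the events of Lemmas C.1 and C.3. They are independent of the names, the colorings, and the table hashes. Call the following cells *relevant*:

- the level-$j$ cells that meet $S_i\cup S'_i$, for each active pair $(i,j)$;
- the level-$0$ cells of the points of $S$;
- for each $i$ with $j(i)\ge1$, a fixed set of at most $K+1$ *witness* cells whose contributions to $\Psi'_{i,j(i)-1}$ sum to more than $K$.

Each level has $O(KL)\le M$ relevant cells. Their names are therefore distinct within every level, with probability $1-O(1/L)$.

An active table $\mathcal H_{i,j}$ has at most

$$u\sum_Q\min(|Q\cap S_i|,6Pb)\le6ub\,\Psi_{i,j}\le M$$

distinct keys, and the same bound holds for the pilot. By Lemma A.4, all active tables decode with probability $1-O(L^2/M)$.

Step 1 then accepts every level $j\ge j(i)$. At level $j(i)-1$, decoding either fails or returns correct totals for each name. The witnesses have distinct names, and collisions with other cells can only increase their counts. The computed value thus exceeds $K$, and step 1 is correct.

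For step 3, suppose a level-$j$ cell $Q$ meets $S_i$, where $(i,j)$ is active. All pairs $(i',j)$ with $i'\ge i$ are also active. We find the last of these tables that contains $Q$ and sum over the colors of $\chi_1$. This gives $|Q^*|$ and the sum of the encodings of $Q^*$. If $j=G$, then $\mathrm{rep}(Q)=0$. Otherwise the key names the parent of $Q$, which appears in the active table $\mathcal H_{i,j+1}$ and has already been processed. Lemma D.1 and Lemma C.3(e) then yield $\mathrm{rep}(Q)$.

For step 4, a level-$j(i)$ cell lies in $Y_i$ exactly when it is not $i$-heavy and, for every $i'<i$, its ancestor at level $j(i')$ is $i'$-heavy. For cells that meet $S_i$, we test this by following parent names. Isolated points correspond to keys of multiplicity one. Lemma D.1 decodes them, or (7) does if $j(i)=G$. Their level-$0$ names identify a point that is isolated by several colorings. The number of remaining points follows from $|Q\cap S_i|$.

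There are $O(L^2)$ tables and $O(L^2M)$ calls to Lemma D.1, which gives the time bound. $\square$

**Lemma D.3.** *With probability $1-O(1/L)$, the weighted set $\tilde S$ defined in step 4 is a $(1+O(\varepsilon))$-coreset.*

*Proof.* Assume the events of Lemmas C.1, C.3 and C.4, and consider the randomness of the colorings. Let $x\in Y_i\cap S_i$ and $j=j(i)$. If $j=0$, then $\tilde x=x$.

Otherwise, the cell of $x$ contains at most $6P$ points of $S_i$. Each coloring fails to isolate $x$ with probability at most $1/b$, so all of them fail with probability at most $b^{-u}$. By (7), an isolated point moves by at most $b^{-u}r_j$, and any other point moves by at most $2r_j$. Lemma C.3(b) gives

$$\mathbb E\big[2^i\|x-\tilde x\|^z\big]\le(1+2^z)b^{-u}2^ir_j^z\le b^{1-u}\,\mathrm{OPT}/(kP).$$

There are at most $Kb$ sampled points. By (5), the expected total is at most $b^{\alpha+2-u}\mathrm{OPT}\le\varepsilon^z\mathrm{OPT}/b$. With probability $1-1/b$, the total is at most $\varepsilon^z\mathrm{OPT}$. Minkowski's inequality then gives, for every $C$,

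$$\big|\mathrm{cost}(\tilde S,C)^{1/z}-\mathrm{cost}(S,C)^{1/z}\big|\le\varepsilon\,\mathrm{OPT}^{1/z}\le\varepsilon\,\mathrm{cost}(X,C)^{1/z}.$$

The claim follows because $S$ is a $(1+O(\varepsilon))$-coreset. $\square$

### D.3 Update Time

**Lemma D.4.** *Algorithm 1 can be implemented in worst-case time $O(d\log L+L)$.*

*Proof.* The fingerprint, $Ax$ and $y(x)$ cost $O(d\log L)$. The sampling hashes and the colors cost $O(L)$. Since $b\ge L$, we have $G\log 2G=O(L)$. Each use of Fact A.3 below therefore costs $O(d\log L+L)$.

To compute the names, form the packed vectors of base-$b$ digits of $y(x)$. Cut each vector into $L$-bit pieces and fingerprint it, using independent coefficients for each digit position. The level-$j$ name is the sum modulo $\pi$ of the fingerprints at positions $j$ and above. Distinct cells collide with probability $1/\pi\le M^{-4}$. Suffix sums give all names in further time $O(D+G)$.

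For the encodings, write $\rho_j=b^aq^t$ with $0\le a<u+6$. Then $\lfloor x/\rho_j\rfloor\bmod q$ is the vector of $t$-th base-$q$ digits of $\lfloor x/b^a\rfloor$. Hence $u+6=O(1)$ uses of Fact A.3 produce the packed residues for all levels.

A record now occupies $O(1+d\log b/L+d/L^2)$ words. We add or subtract $O(G)$ records, in total time $O(G+d)$. $\square$

In low dimensions, we remove the additive $L$ by buffering. Kane et al. (2011) and Alman & Yu (2020) used buffering to speed up other sketches.

**Lemma D.5.** *If $d\le L$, the tables can be maintained in worst-case time $O(d\lambda+\lambda^2\log\lambda)$ per update, with $M\cdot\mathrm{poly}(L)$ additional space and query time.*

*Proof.* Here $A$ is empty, $D=d$, and $\log M=\Theta(\lambda)$. We switch to names of $\lceil4\log_2M\rceil$ bits. Apply an independent random $\mathbb F_2$-linear map to each digit vector of $y(x)$, and take suffix sums as before. The collision probability is at most $M^{-4}$. A key now has $O(\lambda)$ bits, and a record has $w=O(d\log b+\lambda)$ bits.

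Collect $L$ batches of $n_0=L^4M$ updates each. For each update, compute $y(x)$, the colors, and the two sampling indices. We evaluate the sampling polynomials on $2L$ points at a time. Fast multipoint evaluation costs $O(\log^2L\log\log L)$ field operations per point (von zur Gathen & Gerhard, 2013). This stage thus costs $O(d+\lambda^2\log\lambda)$ per update.

We process a batch with one fixed Boolean circuit. A batch produces $O(n_0G)$ records, and $\log(n_0G)=O(\lambda)$. The network of Ajtai et al. (1983) sorts this many items with $O(\lambda)$ comparators per item. A segmented prefix computation takes $O(1)$ operations per item. The circuit has three parts.

1. *Form the records.* Digits are obtained by wiring. Names and squared keys take $O(\lambda w)$ gates per record.
2. *Find their slots.* On $O(\lambda)$-bit keys, a table hash runs for $O(1)$ steps on a RAM with $O(\lambda)$-bit words and $O(M)$ words of read-only memory. The arithmetic of one step takes $O(\lambda^2)$ gates. All reads of one step are served together: sort the requests along with the memory words by address, copy within segments, and sort back. This costs $O(\lambda^2)$ gates per record.
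3. *Add.* Sort the signed slot contributions by table and slot, and take segmented sums. Then sort the $O(L^2M)$ totals to the front. Each total has $O(w)$ bits, so this costs $O(\lambda w)$ gates per record.

Since $G\log b=O(L)$, the circuit has $O(n_0G\lambda w)=O(n_0L(d\lambda+\lambda^2))$ gates. We build and store it at initialization. We evaluate it on all $L$ batches at once, with one bit position per batch and one word operation per gate. This costs $O(d\lambda+\lambda^2)$ per update.

Putting the inputs into this layout costs $O(d\log L)$ per update, by Fact A.3. Each batch has $O(L^2Mw)=O(n_0)$ output bits. We can therefore read them one at a time and add the totals to the tables at constant cost per update.

Finally, use two buffers, and spread the work on one evenly over the arrivals that fill the other. This makes the bound hold in the worst case. A query first completes the pending work, padding with null updates. $\square$

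*Proof of Theorem 1.1.* By Lemmas D.2 and D.3, the output is a coreset with probability $1-O(1/L)\ge0.99$. It has at most $Kb\le M$ points. The tables, hash functions and buffers take $dM\cdot\mathrm{poly}(L)$ words, and a query takes time $dM\cdot\mathrm{poly}(L)$. Equation (5) gives the stated bounds.

If $d\le L$, we use the faster of Lemmas D.4 and D.5. If $d>L$, Lemma D.4 alone meets both time bounds, because $d\log L+L=O(d\lambda)$. $\square$

## E $(k,z)$-CLUSTERING IV: FILTERING IN INPUT-SPARSITY TIME

In this section the stream is insertion-only and may repeat points. Let $p$ be the power of two in $(\frac1{2\sqrt n},\frac1{\sqrt n}]$, and set

$$\theta=P/p,\qquad\Lambda=dkL^2,\qquad F=\big\lceil(2\sqrt d\,\Lambda)^zk\theta\big\rceil .$$

For each $j\ge0$, let $\sigma_j$ be uniform in $\{0,\dots,2^j-1\}$. The level-$j$ cell of $x$ is now given by $\lfloor(x+\sigma_j\mathbf 1)/2^j\rfloor$. Zero coordinates remain zero, so the fingerprint of the cell costs $O(\mathrm{nnz}(x)+1)$. With high probability, distinct cells of a level have distinct fingerprints.

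The filter uses the counters of Misra & Gries (1982). It feeds two independent copies $\mathcal A_0,\mathcal A_1$ of a coreset algorithm for unweighted streams.

**Algorithm 3** Filtering an insertion-only stream

Start at level $j=0$ with no counters. For each point $x$:

1. Call $x$ *certified* if its level-$j$ cell has a counter of value at least $\theta$. Send a certified point to $\mathcal A_1$ with probability $p$. Send an uncertified point to $\mathcal A_0$.
2. If the cell has a counter, increment it. Otherwise, if there are fewer than $2k$ counters, create one of value $1$. Otherwise, decrement all counters and remove those that reach zero.
3. Once $k\theta+3F$ points have been uncertified at this level, erase the counters and increment $j$.

At the end, return the union of the two coresets, with the weights from $\mathcal A_1$ multiplied by $1/p$.

**Lemma E.1.** *With probability $1-O(1/L)$, Algorithm 3 uses $O(L)$ levels, and it leaves level $j$ only if $\mathrm{OPT}\ge V_j:=F(2^j/\Lambda)^z$.*

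*Proof.* Let $X'$ be the longest prefix of the stream with optimal cost below $V_j$, and fix optimal centers for it. Neither choice depends on $\sigma_j$. Fewer than $F$ points of $X'$ are at distance at least $2^j/\Lambda$ from these centers.

In any one coordinate, the integer points within this distance of a given center span at most $2^{j+1}/\Lambda$ unit gaps. The grid cuts each gap with probability $2^{-j}$. Hence, except with probability $2dk/\Lambda=2/L^2$, at most $k$ *central* cells contain all but fewer than $F$ points of $X'$.

Consider the arrivals from $X'$ that are processed at level $j$. Each decrement step lowers at least $k$ noncentral counters, so there are fewer than $F/k$ such steps. Define a potential as the sum of $\min(\text{counter},\theta)$ over the central cells. It is at most $k\theta$, and it drops by at most $k$ in a decrement step. An uncertified central arrival either causes a decrement step or raises the potential by one. The number of uncertified arrivals is therefore less than

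$$F+F/k+(k\theta+F)\le k\theta+3F.$$

So the algorithm does not leave level $j$ during $X'$. If it leaves later, then $X'\ne X$, and hence $\mathrm{OPT}\ge V_j$.

Since $\mathrm{OPT}\le n(\sqrt d\Delta)^z$, some $j=O(L)$ has $V_j>\mathrm{OPT}$. A union bound over the levels up to this one completes the proof. $\square$

**Theorem E.2.** *Suppose $\mathcal A$ computes a $(1+\varepsilon)$-coreset of any stream of at most $t\le n$ points with failure probability $\delta_0$, using $\mathcal S$ words and total time $\mathcal T(t)\ge dt$. Then Algorithm 3 computes a $(1+O(\varepsilon))$-coreset with failure probability $2\delta_0+O(1/L)$. It uses $2\mathcal S+O(d+k)$ words and expected time $O(\mathrm{nnz}(X)+n+\mathcal T(n'))$, where $n'=\min\{n,\sqrt n\cdot\mathrm{poly}(d,k,1/\varepsilon,L)\}$.*

*Proof.* Certification does not depend on the sampling coins. Fix shifts and fingerprints for which the event of Lemma E.1 holds. We apply Lemma B.1 with singleton groups. The uncertified points form $Y_0$. The points certified at level $j$ form a class with rate $p$, covered by their level-$j$ cells.

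A counter never exceeds the number of points in its cell, so each covering cell has $p|Q|\ge p\theta=P$. Its diameter is zero if $j=0$. For $j\ge1$,

$$\mathrm{diam}(Q)^z\le(\sqrt d\,2^j)^z=(2\sqrt d\,\Lambda)^zV_{j-1}/F\le p\,\mathrm{OPT}/(kP).$$

The forwarded points, with weights $1$ and $1/p$, therefore form a $(1+O(\varepsilon))$-coreset with high probability. Replacing each of the two parts by a coreset changes the cost by a further factor $1\pm\varepsilon$.

At most $O(L)(k\theta+3F)$ points reach $\mathcal A_0$. With high probability, $O(\sqrt n+L)$ points reach $\mathcal A_1$. We abort if either bound is exceeded, so each copy receives at most $n'$ points.

The filter stores $d$ fingerprint coefficients, the current shift, and a dictionary of $2k$ counters with constant expected time per operation. Decrements and erasures are charged to earlier increments and creations. The filter's expected time is thus $O(\mathrm{nnz}(X)+n+d)$. $\square$

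*Proof of Theorem 1.2.* Let $\mathcal A$ be the algorithm of Anonymous (2026, Theorem 1.1 and Corollary E.10). It uses $\tilde O(dk/\min(\varepsilon^4,\varepsilon^{2+z}))$ words. Its amortized update time is (1), so $\mathcal T(t)\le t\cdot\mathrm{poly}(d,k,1/\varepsilon,L)$. Apply Theorem E.2 and rescale $\varepsilon$. $\square$
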